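# Repeated Preconditioning by Successive Over-Relaxation: Sharp Iteration Bounds for Distributed Least Squares and Policy Iteration

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iterative preconditioning by successive over-relaxation (SOR) solves distributed least squares problems without step size tuning. With a fixed splitting, however, the number of rounds can grow polynomially in the condition number $\kappa$. This paper determines what happens when the splitting is recomputed from the preconditioned matrix in every round. For every positive definite $d\times d$ Hessian and every fixed relaxation parameter in $(0,2)$, a log-determinant error contracts by the factor $1-\Omega(1/\log\kappa)$ per round, independently of $d$. The condition number falls to $2$ within $O(\log\kappa\log d)$ rounds. For $\kappa$ up to a fixed power of $d$, no choice of relaxation parameters does better in the worst case. The iteration contains policy iteration for linear quadratic control as a special case. It follows that the Newton methods of Kleinman and Hewer reach accuracy $\varepsilon$ in $O(\log^2\Lambda+\log\log(1/\varepsilon))$ steps, where $\Lambda$ bounds the dimension and conditioning of the problem. In discrete time the term $\log^2\Lambda$ is sharp.

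## I. Introduction

When data are spread over several machines, each exchange with a coordinating server can cost more than the local computation. It can then pay to exchange matrices instead of vectors, and to learn a preconditioner while the problem is being solved.

We consider the linear least squares (LS) problem with a server and $N$ agents. Agent $i$ holds $A_i\in\mathbb R^{n_i\times d}$ and $b_i\in\mathbb R^{n_i}$, where $d\ge2$. The goal is the minimizer $x^*$ of

$$F(x)=\sum_{i=1}^N\tfrac12\|A_ix-b_i\|^2. \tag{1}$$

We assume that $H=\sum_iA_i^TA_i$ is positive definite and write $\kappa=\operatorname{cond}(H)$. A ridge term can be included as additional rows.

Liu and Chakrabarti [1] update the preconditioner by SOR. The attraction is that every relaxation parameter $\omega\in(0,2)$ is safe, so no spectral information is needed. Their splitting is computed once, and their method inherits the rate of classical SOR. We ask how fast SOR preconditioning becomes when it is applied repeatedly to its own output.

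The question reaches beyond (1). At $\omega=1$ the repeated method takes Newton steps for the triangular factorization of $H$, and it coincides with policy iteration for a linear quadratic (LQ) control problem. Policy iteration has been known for over fifty years to converge, eventually quadratically [6], [7]. The bounds known to us on the time before the quadratic phase are polynomial in the conditioning. The main contributions are as follows:

- A global contraction rate $1-\Omega(1/\log\kappa)$, free of the dimension, is proved for repeated SOR preconditioning (Theorem 1). At $\omega=1$, problem (1) is solved in $O(\log\kappa\log d+\log\log(1/\varepsilon))$ rounds (Corollary 2).
- LQ policy iteration, in discrete or continuous time, is shown to need only polylogarithmically many steps from any stabilizing gain (Theorem 3).
- Matching lower bounds are proved for the preconditioner and for discrete-time policy iteration. They hold for every sequence of relaxation parameters in $(0,2)$ (Theorem 4).

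Section II gives the background, and Section III states the algorithm. Section IV proves the upper bounds, Section V constructs the worst-case examples, and Section VI concludes.

## II. Background

### A. IPG & IPG-SOR

Iteratively preconditioned gradient descent (IPG) [2] multiplies the gradient by a matrix $K(t)$, which it drives toward $H^{-1}$ by a Richardson iteration. IPG-SOR [1] writes $H=D+L+L^T$, with $D$ diagonal and $L$ strictly lower triangular. Without regularization, its update is

$$K(t+1)=K(t)-(D/\omega+L)^{-1}\big(HK(t)-I\big). \tag{2}$$

Thus $K(t)-H^{-1}$ is multiplied by the same SOR matrix in every round. With the best $\omega$, the general bound on the spectral radius of that matrix is $1-\Omega(1/(\kappa\log d))$ [4]. Even for the one-dimensional Poisson matrix, the best spectral radius is $1-\Theta(\kappa^{-1/2})$ [3].

### B. Policy Iteration

Let $z$ be a state, $u$ an input, and $w=(z,u)$. For a step length $\Delta\in(0,1]$ and a matrix $M\succ0$, consider

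$$z_{k+1}=z_k+\Delta Sw_k,\qquad \text{cost}=\Delta\sum_{k\ge0}w_k^TMw_k. \tag{3}$$

The case $\Delta=1$ is a general discrete-time system, and the limit $\Delta\to0$ is a general continuous-time system. For $V\succeq0$, put

$$Q_V(z,u)=\Delta w^TMw+(z+\Delta Sw)^TV(z+\Delta Sw).$$

For a gain $\Theta$, let $\mathcal T_\Theta(V)$ be the matrix of the form $z\mapsto Q_V(z,\Theta z)$. Completing the square in $u$ gives

$$Q_V(z,u)=z^T\mathcal T_{\mathcal G(V)}(V)z+(u-\mathcal G(V)z)^T\mathcal D(V)(u-\mathcal G(V)z), \tag{4}$$

where, with $S=[S_z\ S_u]$,

$$\mathcal D(V)=\Delta(M_{uu}+\Delta S_u^TVS_u),\qquad \mathcal G(V)=-\Delta\,\mathcal D(V)^{-1}\big(M_{uz}+S_u^TV(I+\Delta S_z)\big).$$

Relaxed policy iteration starts from a stabilizing gain $\Theta(0)$. It solves the first equation below for $V(t)$ and then applies the second:

$$V(t)=\mathcal T_{\Theta(t)}(V(t)),\qquad \Theta(t+1)=\Theta(t)+\omega(t)\big(\mathcal G(V(t))-\Theta(t)\big). \tag{5}$$

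For $\omega(t)\in(0,2)$, (4) gives $\mathcal T_{\Theta(t+1)}(V(t))\preceq V(t)$. Since $M\succ0$, every gain is therefore stabilizing and $V(t+1)\preceq V(t)$. With $\omega\equiv1$, (5) is Hewer's method [7], and its limit as $\Delta\to0$ is Kleinman's method [6]. We write $V^*$ for the optimal cost matrix and $\Theta^*=\mathcal G(V^*)$ for the optimal gain.

We say that the problem has *size* $\Lambda\ge2$ if

$$\dim w,\quad \|S\|,\quad \|M\|,\quad \|M^{-1}\|,\quad \|\Theta(0)\|,\quad \|V(0)\|$$

are all at most $\Lambda$.

### C. Related Work

Monotonicity and local quadratic convergence of policy iteration go back to [6], [7]. Wilson [8] introduced the corresponding Newton method for spectral factorization; see the survey [9]. Global linear rates for policy iteration are proved in [10], [11]. They give iteration counts polynomial in $\Lambda$, which can be exponential in the bit length of the data. We know of no earlier general bound that is polylogarithmic in $\Lambda$.

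For a fixed splitting, Oswald [4] showed that a factor $\log d$ is unavoidable in the SOR rate, and Oswald and Zhou [5] studied its removal by reordering. The logarithmic sensitivity of spectral factors to the degree [12] is related to the examples of Section V.

Our proof uses several classical ideas. Lemma 1 is the policy improvement argument. The error measure is the logarithm of Kaporin's condition number [13]. Inequality (10) bounds the angle between past and future in the sense of Helson and Szegő [14]. The subspaces in Lemma 3 adapt Cuculescu's noncommutative stopping construction [15]. The main new step is the resulting determinant inequality, which loses only the logarithm of the constant in (10).

## III. Proposed Approach

Partition the coordinates into $n$ consecutive blocks. The words *diagonal* and *triangular* refer to this partition, and the *pointwise* method has $n=d$. The server maintains a unit upper triangular change of variables $T(t)$.

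**Algorithm 1** (repeated SOR preconditioning)

1. The server chooses $x(0)$ and a unit upper triangular $T(0)$. The default is $T(0)=I$.
2. For $t=0,1,2,\dots$, it chooses $\omega=\omega(t)\in(0,2)$, and Steps 1–4 below are carried out.

### A. Steps in Iteration $t$

**Step 1:** The server broadcasts $x(t)$ and $T(t)$.

**Step 2:** Agent $i$ computes $g_i(t)=A_i^T(A_ix(t)-b_i)$ and $R_i(t)=(A_iT(t))^TA_iT(t)$.

**Step 3:** Agent $i$ returns $g_i(t)$ and $R_i(t)$.

**Step 4:** The server splits the transformed Hessian into its diagonal and strictly triangular parts,

$$B(t)=\sum_iR_i(t)=T(t)^THT(t)=D(t)+L(t)+L(t)^T.$$

It then updates

$$T(t+1)=T(t)\big(I+\omega D(t)^{-1}L(t)^T\big)^{-1}, \tag{6}$$

$$K(t+1)=\omega(2-\omega)\,T(t+1)D(t)^{-1}T(t+1)^T, \tag{7}$$

$$x(t+1)=x(t)-K(t+1)\sum_ig_i(t). \tag{8}$$

When $T(0)=I$, the matrix $K(1)$ is the classical symmetric SOR approximation of $H^{-1}$.

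### B. Algorithm Complexity

1) *Computation:* In each round agent $i$ uses $O(n_id^2)$ operations. The server solves a triangular system with $d$ right-hand sides, as in (2), using $O(d^3)$ operations.

2) *Communication:* Each agent exchanges $O(d^2)$ numbers per round, as in [1], [2].

### C. Remarks

Communication is synchronous and arithmetic is exact. As in [1], [2], matrix-valued messages allow the server to recover $H$, so no privacy claim is made. A server willing to factor $H$ directly could finish after one round, and the Newton–Schulz iteration approximates $H^{-1}$ with $O(\log\kappa)$ matrix products [16]. Our results concern the convergence of SOR preconditioning and of the classical Newton iterations it contains. They do not assert optimality among all algorithms.

## IV. Convergence Analysis

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|y\|_C^2=y^TCy$. All implied constants are absolute. The $j$th block of $x$ is $x_j$, and $x_{>j}=(x_{j+1},\dots,x_n)$. The projection $\Pi_j$ sets the first $j$ blocks to zero.

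Let $U(t)=T(t)^{-1}$. Its $j$th block row defines a rule for choosing $x_j$ from the later blocks:

$$\pi_j^t(x_{>j})=-\sum_{i>j}U_{ji}(t)x_i.$$

For $0\le j<n$, define the cost of following the first $j$ rules, and the optimal cost, by

$$J_0^t(x)=x^THx,\qquad J_j^t(x_{>j})=J_{j-1}^t\big(\pi_j^t(x_{>j}),x_{>j}\big),\qquad J_j^*(x_{>j})=\min_{x_1,\dots,x_j}x^THx.$$

Let $\gamma\ge1$ be the least number such that $J_j^0\le\gamma J_j^*$ for all $j$. If $T(0)=I$, then $\gamma\le\kappa$, because

$$J_j^0\le\lambda_{\max}(H)\|x_{>j}\|^2,\qquad J_j^*\ge\lambda_{\min}(H)\|x_{>j}\|^2.$$

Let $D_j(t)$ be the $j$th block of $D(t)$, and let $D_j^*$ be the $(x_j,x_j)$ block of the form $J_{j-1}^*$. The $D_j^*$ are the exact elimination pivots, so $\det H=\prod_j\det D_j^*$. Finally, set

$$\Psi(t)=\ln\frac{\det D(t)}{\det H}=\sum_{j=1}^n\ln\frac{\det D_j(t)}{\det D_j^*},\qquad \sigma(\omega)=\frac{1-|1-\omega|}{1+|1-\omega|}. \tag{9}$$

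### A. Convergence Proof

We begin with three lemmas. The first gives a bound that persists throughout the iteration.

**Lemma 1.** For all $t$ and $j$,

$$D_j^*\preceq D_j(t+1)\preceq D_j(t)\preceq\gamma D_j^*.$$

In particular $0\le\Psi(t)\le d\ln\gamma$. Moreover,

$$\|\Pi_jy\|_{B(t)}^2\le\gamma\|y\|_{B(t)}^2\qquad\text{for all }y. \tag{10}$$

*Proof:* Put $y=U(t)x$, so that $x^THx=\|y\|_{B(t)}^2$. The vector $y_{>j}$ depends only on $x_{>j}$, and $y_j=x_j-\pi_j^t(x_{>j})$. Following the first $j$ rules sets $y_1,\dots,y_j$ to zero. Hence

$$J_j^t(x_{>j})=\|\Pi_jy\|_{B(t)}^2. \tag{11}$$

As a function of $y_j$, the form $J_{j-1}^t$ is therefore a quadratic with leading coefficient $D_j(t)$. Its minimizer is $\hat y_j=-D_j(t)^{-1}\sum_{i>j}B_{ji}(t)y_i$. By (6),

$$(U(t+1)x)_j=y_j-\omega\hat y_j.$$

The old rule chooses $y_j=0$, and the new rule chooses $y_j=\omega\hat y_j$. Since $|1-\omega|<1$,

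$$J_{j-1}^t\big(\pi_j^{t+1}(x_{>j}),x_{>j}\big)\le J_j^t(x_{>j}).$$

Induction on $j$ gives $J_j^{t+1}\le J_j^t$. Thus $J_j^*\le J_j^{t+1}\le J_j^t\le\gamma J_j^*$, and comparing leading blocks proves the first claim. Inequality (10) follows from (11) and $J_j^*(x_{>j})\le x^THx$. ∎

The second lemma measures the progress of one iteration.

**Lemma 2.** Let $C=D(t)^{-1/2}B(t+1)D(t)^{-1/2}$, $r=\operatorname{tr}(I-C)$, and $\omega=\omega(t)$. Then $\omega(2-\omega)C\preceq I$, and

$$-\ln\det C=\Psi(t),\qquad \Psi(t+1)\le\Psi(t)-r,\qquad \|I-C\|_F^2\le r/\sigma(\omega). \tag{12}$$

*Proof:* The first relation in (12) holds because $\det T(t+1)=1$. The second follows from

$$\Psi(t+1)-\Psi(t)=\sum_j\ln\det C_{jj}\le\operatorname{tr}(C-I).$$

Put $\bar L=D(t)^{-1/2}L(t)D(t)^{-1/2}$ and $W=I-(I+\omega\bar L)^{-1}$. The matrix $W$ is strictly lower triangular, and (6) gives

$$C=(I-W)(I+\bar L+\bar L^T)(I-W)^T.$$

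Substituting $\omega(I+\bar L+\bar L^T)=(I+\omega\bar L)+(I+\omega\bar L)^T-(2-\omega)I$ yields

$$\omega(C-I)=(1-\omega)(W+W^T)-(2-\omega)WW^T.$$

Taking traces gives $r=\frac{2-\omega}{\omega}\|W\|_F^2$. With $G=(\omega-1)I+(2-\omega)W$, the same identity can be written in the two forms

$$\omega(2-\omega)C=I-GG^T,\qquad \omega(C-I)=(1-\omega)W^T-WG^T.$$

The first shows that $\omega(2-\omega)C\preceq I$ and, since $C\succ0$, that $\|G\|\le1$. The second then gives

$$\|I-C\|_F^2\le\frac{(1+|1-\omega|)^2}{\omega^2}\|W\|_F^2=\frac{(1+|1-\omega|)^2}{\omega(2-\omega)}\,r=\frac r{\sigma(\omega)}.\qquad∎$$

It remains to bound $-\ln\det C$ by a small multiple of $r$. This would be immediate if the eigenvalues of $C$ were bounded below in terms of $\gamma$ alone, but (10) does not give such a bound. The next lemma shows that the determinant behaves as if it did.

**Lemma 3.** Let $C\succ0$ and $\gamma\ge1$. Suppose that $C_{jj}\succeq I/\gamma$ and $\|\Pi_jy\|_C^2\le\gamma\|y\|_C^2$ for all $j$ and $y$. Then

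$$-\ln\det C\le\operatorname{tr}(I-C)+12\ln(4\gamma)\,\|I-C\|_F^2. \tag{13}$$

*Proof:* We add one block at a time and discard the directions on which $C$ has become small. Let $\mathbb R^{(j)}$ be the coordinate subspace of block $j$, and let $E_0=\{0\}$. For $j=1,\dots,n$, set

$$X_j=E_{j-1}\oplus\mathbb R^{(j)}.$$

Diagonalize the compression of $C$ to $X_j$. Let $E_j$ be spanned by the eigenvectors with eigenvalue at least $1/2$, and let $Y_j$ be spanned by the others. This gives an orthogonal decomposition

$$\mathbb R^d=E_n\oplus Y_n\oplus Y_{n-1}\oplus\dots\oplus Y_1. \tag{14}$$

First we bound $C$ from below on $X_j$. Write $y\in X_j$ as $y'+y''$, where $y'\in E_{j-1}$ and $y''=\Pi_{j-1}y\in\mathbb R^{(j)}$. Then $\|y''\|_C\le\sqrt\gamma\|y\|_C$ and $\|y'\|_C\le2\sqrt\gamma\|y\|_C$. Hence

$$\|y\|^2\le2\|y'\|_C^2+\gamma\|y''\|_C^2\le9\gamma^2\|y\|_C^2\qquad(y\in X_j). \tag{15}$$

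List orthonormal eigenbases of the summands of (14), in that order, as $v_1,\dots,v_d$. Put

$$c_k=v_k^TCv_k,\qquad s_k=\min\big\{\|y\|_C^2:\ y\in v_k+\operatorname{span}(v_1,\dots,v_{k-1})\big\}.$$

The Gram determinant formula gives $\det C=\prod_ks_k$.

Suppose that $v_k\in E_n$. The basis of $E_n$ is $C$-orthogonal, so $s_k=c_k\ge1/2$. Therefore

$$-\ln s_k\le(1-c_k)+(1-c_k)^2.$$

Suppose instead that $v_k\in Y_j$, and take $y\in v_k+\operatorname{span}(v_1,\dots,v_{k-1})$. Every $X_i$ with $i\ge j$ lies in $X_j\oplus\operatorname{range}\Pi_j$, and hence so does $y$. Thus $\tilde y=y-\Pi_jy$ belongs to $X_j$. Also $v_k^T\tilde y=v_k^Ty=1$. By (15),

$$1\le\|\tilde y\|^2\le9\gamma^2\|\tilde y\|_C^2\le36\gamma^3\|y\|_C^2.$$

Since $c_k<1/2$ in this case,

$$-\ln s_k\le3\ln(4\gamma)\le(1-c_k)+12\ln(4\gamma)(1-c_k)^2.$$

Sum over $k$, using $\sum_k(1-c_k)=\operatorname{tr}(I-C)$ and $\sum_k(1-c_k)^2\le\|I-C\|_F^2$. ∎

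We can now prove the main theorem.

**Theorem 1.** For every $H\succ0$, every block partition, and every sequence $\omega(t)\in(0,2)$, Algorithm 1 satisfies

$$\Psi(t+1)\le\left(1-\frac{\sigma(\omega(t))}{13\ln(4\gamma)}\right)\Psi(t). \tag{16}$$

Here $\gamma\le\kappa$ if $T(0)=I$. Moreover, $F(x(t))$ is nonincreasing.

*Proof:* Let $C$ and $r$ be as in Lemma 2, and write $\sigma=\sigma(\omega(t))$. Lemma 1 gives $C_{jj}\succeq I/\gamma$. Since $D(t)$ commutes with every $\Pi_j$, inequality (10) passes from $B(t+1)$ to $C$. Lemmas 2 and 3 now give

$$\Psi(t)\le r+12\ln(4\gamma)\frac r\sigma\le13\ln(4\gamma)\frac r\sigma.$$

Together with $\Psi(t+1)\le\Psi(t)-r$, this proves (16).

By (7), $K(t+1)H$ is self-adjoint in the $H$-inner product and similar to $\omega(2-\omega)C$. Its eigenvalues thus lie in $(0,1]$. Update (8) multiplies $x(t)-x^*$ by $I-K(t+1)H$, so $F(x(t))-F(x^*)=\frac12\|x(t)-x^*\|_H^2$ does not increase. ∎

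**Corollary 2. (Number of Rounds)** Let $T(0)=I$ and $0<\varepsilon<1/3$.

(a) If $\sigma(\omega(t))\ge\sigma_0>0$ for all $t$, then $\operatorname{cond}(K(t)H)\le2$ after $O(\sigma_0^{-1}\ln(4\kappa)\ln d)$ rounds. Here cond is the ratio of the extreme eigenvalues.

(b) If $\omega\equiv1$, then $\Psi(t+1)\le\Psi(t)^2/2$. After $O(\ln(4\kappa)\ln d+\ln\ln(1/\varepsilon))$ rounds, the eigenvalues of $K(t)H$ lie in $[1-\varepsilon,1]$, and $\|x(t)-x^*\|_H\le\varepsilon\|x(0)-x^*\|_H$.

*Proof:* (a) Since $\Psi(0)\le d\ln\kappa$, Theorem 1 gives $\Psi(t)\le\ln\kappa$ after $\lceil13\sigma_0^{-1}\ln(4\kappa)\ln d\rceil$ rounds.

In any round, if $\|I-C\|_F>1/2$, then $r\ge\sigma_0/4$ by (12). Otherwise all eigenvalues of $C$ are at least $1/2$, and

$$\Psi(t)\le r+\|I-C\|_F^2\le2r/\sigma_0.$$

So $\Psi$ falls by at least $\sigma_0/50$ per round while it exceeds $1/25$. After $O(\sigma_0^{-1}\ln(4\kappa))$ further rounds, the eigenvalues $\lambda_i$ of $C$ satisfy

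$$\sum_i(\lambda_i-1-\ln\lambda_i)=\Psi(t)-r\le1/25.$$

This forces every $\lambda_i$ into $[2/3,4/3]$.

(b) Now $C\preceq I$, so $\lambda_i=e^{-\psi_i}$ with $\psi_i\ge0$ and $\sum_i\psi_i=\Psi(t)$. By (12),

$$\Psi(t+1)\le\sum_i(\psi_i-1+e^{-\psi_i})\le\Psi(t)^2/2.$$

The eigenvalues of $K(t+1)H$ are the $\lambda_i$, and these lie in $[1-\Psi(t),1]$. Starting from the bound $\Psi\le1/25$ reached in (a), the claims follow. ∎

### B. Consequences for Policy Iteration

Truncate (3) to $h$ stages and add the terminal cost $z_h^TV(0)z_h$. The total cost is a positive definite form $x^THx$ in the blocks

$$x=(u_{h-1},u_{h-2},\dots,u_0,z_0).$$

Block $j\le h$ is the input applied when $j$ stages remain. The state at that time is a linear function of $x_{>j}$. We may therefore choose $T(0)$ so that every initial rule is $u=\Theta(0)z$.

The proof of Lemma 1 shows that Algorithm 1 moves each rule by the fraction $\omega(t)$ toward the minimizing rule. By induction, rule $j$ remains a state feedback $\Theta_j(t)$, and $J_j^t$ equals the cost already incurred plus $z^TV_j(t)z$. Here $V_0(t)=V(0)$ and

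$$V_j(t)=\mathcal T_{\Theta_j(t)}(V_{j-1}(t)),\qquad \Theta_j(t+1)=\Theta_j(t)+\omega(t)\big(\mathcal G(V_{j-1}(t))-\Theta_j(t)\big). \tag{17}$$

The pivots are $D_j(t)=\mathcal D(V_{j-1}(t))$ for $j\le h$, and $D_{h+1}(t)=V_h(t)$. The description of the first $h$ blocks is unchanged if we fix $z_0=0$ and omit the last block.

Far from the terminal stage, (17) is close to the stationary iteration (5).

**Lemma 4.** For a problem of size $\Lambda$, put $e_j=\exp(-j\Delta/(2\Lambda^2))$. For all $t\ge0$ and $j\ge1$,

$$\|\Theta_j(t)-\Theta(t)\|+\|V_j(t)-V(t)\|\le\big(\Lambda(t+1)\big)^{O(t+1)}e_j. \tag{18}$$

*Proof:* We have $V_j(0)=V(0)$, and (4) gives $V_j(t+1)\preceq V_j(t)$ by induction on $j$. So all value matrices lie between $0$ and $\Lambda I$. On that set, $\mathcal G$ is bounded and Lipschitz with constants $\Lambda^{O(1)}$, uniformly in $\Delta$. Hence all gains at iteration $t$ have norm at most $\beta^{O(1)}$, where $\beta=\Lambda(t+1)$. For such gains, $\mathcal T_\Theta(V)$ is Lipschitz in $\Theta$ with constant $\Delta\beta^{O(1)}$.

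Every trajectory of (3) satisfies

$$\|z_k\|^2-\|z_{k+1}\|^2\le2\Delta\Lambda\|w_k\|^2\le2\Lambda^2\Delta\, w_k^TMw_k.$$

Summing along a stable trajectory gives $V(t)\succeq V^*\succeq I/(2\Lambda^2)$. Let $Z_t$ be the closed-loop matrix of $\Theta(t)$. By (5),

$$Z_t^TV(t)Z_t\preceq V(t)-(\Delta/\Lambda)I\preceq(1-\Delta/\Lambda^2)V(t).$$

Therefore

$$\|Z_t^k\|^2\le2\Lambda^3e_k^2. \tag{19}$$

The same bound holds for the optimal closed loop.

Suppose that $\|\Theta_j(t)-\Theta(t)\|\le\alpha e_j$ for all $j$, where $\alpha\ge1$. At $t=0$ this holds with $\alpha=1$. Suppressing $t$, we have

$$V_j-V=Z^T(V_{j-1}-V)Z+\mathcal T_{\Theta_j}(V_{j-1})-\mathcal T_\Theta(V_{j-1}).$$

Unroll this recursion, and use (19) and $\Delta\sum_{k\ge0}e_k\le4\Lambda^2$. This gives

$$\|V_j-V\|\le2\Lambda^4e_j^2+\Delta\beta^{O(1)}\alpha\sum_{i=1}^je_{j-i}^2e_i\le\beta^{O(1)}\alpha e_j.$$

By (5) and (17), the gain errors at iteration $t+1$ are at most $\beta^{O(1)}\alpha e_j$ as well. Induction on $t$ proves (18). ∎

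**Theorem 3.** Consider a problem of size $\Lambda$ with $V(0)\preceq\gamma_0V^*$. Let $\omega\equiv1$ and $0<\varepsilon<1/3$. Uniformly in $\Delta\in(0,1]$, policy iteration achieves $\|V(t)-V^*\|\le\varepsilon$ after

$$O\big(\ln(4\gamma_0)\ln\Lambda+\ln\ln(1/\varepsilon)\big)$$

steps. In particular, Hewer's method and Kleinman's method both need at most $O(\ln^2\Lambda+\ln\ln(1/\varepsilon))$ steps.

*Proof:* Since $V^*\succeq I/(2\Lambda^2)$, we may assume $\gamma_0\le2\Lambda^3$. Applying (4) at $V^*$ along the closed loop gives

$$V(t)-V^*=\sum_{k\ge0}(Z_t^k)^T(\Theta(t)-\Theta^*)^T\mathcal D(V^*)(\Theta(t)-\Theta^*)Z_t^k. \tag{20}$$

We have $\|\mathcal D(V^*)\|\le\Delta\Lambda^{O(1)}$. With (19) and the Lipschitz bound on $\mathcal G$, this yields

$$\|V(t+1)-V^*\|\le\Lambda^a\|V(t)-V^*\|^2$$

for an absolute constant $a$. Once the error is at most $\Lambda^{-a-1}$, the quantity $\Lambda^a\|V(t)-V^*\|$ is at most $1/2$ and is at least squared in each step. It therefore suffices to reach that error.

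Take $h=\lceil\Lambda^b/\Delta\rceil$, where $b$ is a large absolute constant. Let $V_j^*$ be the optimal value matrices of the truncated problem. Its terminal cost dominates $V^*$, so $V_j^*\succeq V^*$ for all $j$. Hence the truncated problem has $\gamma\le\gamma_0$.

For $j\le h$, the formula for $\mathcal D$ gives $D_j(0)\preceq(1+\Delta\Lambda^4)D_j^*$. Thus

$$\Psi(0)\le h\Delta\Lambda^5+\Lambda\ln\gamma_0\le\Lambda^{b+O(1)}.$$

Theorem 1 has no dependence on the dimension. It gives $\Psi(t)\le\Lambda^{-a-5}$ at some $t=O(b\ln(4\gamma_0)\ln\Lambda)$, whatever the value of $\Delta$.

All terms of (9) are nonnegative, so $V_h^*\preceq V_h(t)\preceq e^{\Psi(t)}V_h^*$. It follows that $\|V_h(t)-V_h^*\|\le\Lambda^{-a-3}$.

Using the gain $\Theta^*$ in the truncated problem shows that $\|V_h^*-V^*\|\le2\Lambda^4e_h^2$. Lemma 4 gives

$$\|V(t)-V_h(t)\|\le\exp\big(O(b^2\ln^4\Lambda)-\Lambda^{b-2}/2\big).$$

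For large $b$, both bounds are at most $\Lambda^{-a-3}$ for every $\Lambda\ge2$. The three errors sum to at most $\Lambda^{-a-1}$, as required.

Finally, take a continuous-time problem of size $\Lambda$. For small $\Delta$, the gain $\Theta(0)$ stabilizes (3), which then has size $2\Lambda$. For each fixed $t$, the iterates (5) converge to Kleinman's iterates as $\Delta\to0$, by continuity of the solution of a stable Lyapunov equation. By monotonicity, the bound just proved gives $\|V(t)-V(t')\|\le\varepsilon$ for all $t'\ge t$, with $t$ independent of $\Delta$. Let $\Delta\to0$ and then $t'\to\infty$, using the convergence of Kleinman's method [6]. ∎

For rational data, $V(0)$ solves a rational linear system. So $\ln\Lambda$, and with it the number of steps of either classical method, is bounded by a polynomial in the input length.

## V. Worst-Case Examples

In this section we construct examples on which the product of two logarithms is necessary. On these examples one iteration changes the phase of a polynomial by less than $\pi/2$, while the solution has a phase of order $\ln\kappa\ln d$.

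Fix $\kappa\ge256$ and $0<\delta\le e^{-15}$, and let $m=\lceil4\kappa/\delta\rceil$. Let $f$ be the Fejér mean of degree $m$ of the function that equals $\kappa$ for $|\theta|<\pi/2$ and $2$ elsewhere on the circle. Then $f$ is even and $2\le f\le\kappa$. The Fejér kernel has mass at most $\pi/(m\delta)\le1/\kappa$ outside $[-\delta,\delta]$. Hence

$$f(\pi/2-s)\ge\kappa-1,\qquad f(\pi/2+s)\le3\qquad(\delta\le s\le\pi-\delta). \tag{21}$$

By the Fejér–Riesz theorem, $f(\theta)-1=\big|\sum_{l=0}^ma_le^{\mathrm il\theta}\big|^2$ with real $a_l$. Consider (3) with $\Delta=1$, a scalar input, the state $z_k=(u_{k-1},\dots,u_{k-m})$, and the stage cost

$$w_k^TMw_k=\Big(\sum_{l=0}^ma_lu_{k-l}\Big)^2+\frac1{m+1}\sum_{l=0}^mu_{k-l}^2. \tag{22}$$

Start from $\Theta(0)=0$, whose closed loop is nilpotent. For a finitely supported input sequence, the sum of (22) over all $k\in\mathbb Z$ is the Toeplitz form with symbol $f$. So $V(0)\preceq\kappa I$, and the problem has size $\Lambda=m+1$.

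Associate with the gain $\Theta(t)$ the polynomial

$$p_t(\zeta)=1-\Theta(t)(\zeta,\dots,\zeta^m)^T.$$

Let $\chi(t)$ be the ratio of the maximum to the minimum of $f(\theta)/|p_t(e^{\mathrm i\theta})|^2$.

**Lemma 5.** For every sequence $\omega(t)\in(0,2)$, we have $\chi(t)\ge\sqrt\kappa$ whenever $t\le\frac1{60}\ln\kappa\ln(1/\delta)$.

*Proof:* The gain $\Theta(t)$ is stabilizing, so $p_t$ has no zero in the closed unit disk. Let $v_t$ be the polynomial associated with the gain $\mathcal G(V(t))$.

Extend the forms in (4) to Hermitian forms, and evaluate them at $u=1$ and $z=(\zeta,\dots,\zeta^m)$, where $\zeta=e^{\mathrm i\theta}$. The stage cost is $f(\theta)$. The next state is $\zeta^{-1}z$, which has the same value as $z$. Thus

$$f(\theta)=Q_{V(t)}(z,1)-Q_{V(t)}(z,\Theta(t)z)=\mathcal D(V(t))\big(|v_t(\zeta)|^2-|v_t(\zeta)-p_t(\zeta)|^2\big). \tag{23}$$

Since $f>0$, this gives $\operatorname{Re}(v_t/p_t)>1/2$ on the circle. Therefore

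$$\operatorname{Re}\frac{p_{t+1}}{p_t}=1-\omega(t)+\omega(t)\operatorname{Re}\frac{v_t}{p_t}>0$$

on the circle, and by harmonicity in the whole disk. So the branch of $2\log p_t$ that vanishes at $0$ has imaginary part at most $\pi t$ in absolute value.

Put $\rho=1-\delta$ and $q(s)=2\rho\sin s/(1-2\rho\cos s+\rho^2)$. For a real function $\phi$ on the circle, define

$$\mathcal I[\phi]=\int_0^\pi\big(\phi(\pi/2-s)-\phi(\pi/2+s)\big)q(s)\,ds.$$

By the conjugate Poisson formula, $\mathcal I[\phi]/(2\pi)$ is the value at $\mathrm i\rho$ of the harmonic conjugate of $\phi$ that vanishes at $0$. Hence $|\mathcal I[\ln|p_t|^2]|\le2\pi^2t$.

The kernel $q$ is nonnegative on $[0,\pi]$ and is the derivative of $\ln(1-2\rho\cos s+\rho^2)$. Its total mass is

$$\mu=2\ln\frac{2-\delta}\delta\ge2\ln(1/\delta)\ge30,$$

and its mass outside $[\delta,\pi-\delta]$ is at most $2\ln2$. By (21) and $(\kappa-1)/3\ge\kappa^{3/4}$,

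$$\mathcal I[\ln f]\ge\tfrac34(\mu-2\ln2)\ln\kappa-2\ln2\ln\kappa\ge\tfrac23\mu\ln\kappa.$$

Since $\mathcal I[\ln(f/|p_t|^2)]\le\mu\ln\chi(t)$, we conclude that

$$\ln\chi(t)\ge\tfrac23\ln\kappa-\frac{\pi^2t}{\ln(1/\delta)}\ge\tfrac12\ln\kappa.\qquad∎$$

**Theorem 4.** There is an absolute constant $c>0$ with the following properties.

(a) For all large $d$ and all $256\le\kappa\le d^c$, there is a positive definite $d\times d$ Toeplitz matrix $H$ with $\operatorname{cond}(H)\le\kappa$ such that, for every sequence $\omega(t)\in(0,2)$, pointwise Algorithm 1 with $T(0)=I$ satisfies

$$\operatorname{cond}(K(t)H)\ge\sqrt\kappa/2\qquad\text{for }1\le t\le c\ln\kappa\ln d.$$

(b) For all large $\Lambda$, there is a single-input discrete-time problem of size $\Lambda$ such that, for every sequence $\omega(t)\in(0,2)$,

$$\|V(t)-V^*\|>1/(2\Lambda)\qquad\text{for }t\le c\ln^2\Lambda.$$

*Proof:* (a) Let $b$ be a large absolute constant. Take $\delta=d^{-1/(3b)}$ and $\kappa\le1/\delta$. For large $d$, the example (22) then has $\Lambda^b\le d$. Truncate it to $h=d$ stages with $z_0=0$. The resulting $H$ is the Toeplitz matrix with symbol $f$, so its spectrum lies in $[2,\kappa]$. It is the Hessian of (1) when the rows of $H^{1/2}$ are distributed among the agents. The gain $\Theta(0)=0$ corresponds to $T(0)=I$.

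Fix $t\ge1$ in the range of Lemma 5, so that $t\le\ln^2\Lambda$. By (7), $K(t)^{-1}$ is a positive multiple of $P=U(t)^TD(t-1)U(t)$, and

$$\bar x^TPx=\sum_{j=1}^dD_j(t-1)\,\big|u_{d-j}-\Theta_j(t)z_{d-j}\big|^2.$$

Evaluate $H$ and $P$ on the sequence with $u_k=e^{-\mathrm ik\theta}$ for $0\le k<d/2$ and $u_k=0$ otherwise. Only terms with $j\ge d/4$ are nonzero. For large $b$, Lemma 4 shows that their gains and pivots are within $1/d$ of the stationary ones. All but $O(m)$ of the nonzero stages see a pure exponential. Hence, up to additive errors of size at most $\Lambda^{O(1)}$,

$$\bar x^THx=\frac d2f(\theta),\qquad \bar x^TPx=\frac d2\,\mathcal D(V(t-1))\,|p_t(e^{\mathrm i\theta})|^2.$$

Equation (23) gives $2\le f\le2\mathcal D(V(t))|v_t||p_t|$, so $|p_t|\ge\Lambda^{-O(1)}$ on the circle. Also $\mathcal D(V(t-1))\ge1/\Lambda$. For large $b$, the quotient $\bar x^THx/\bar x^TPx$ is therefore within a factor $\sqrt2$ of

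$$\frac{f(\theta)}{\mathcal D(V(t-1))\,|p_t(e^{\mathrm i\theta})|^2}$$

for every $\theta$. Thus $\operatorname{cond}(K(t)H)\ge\chi(t)/2$. Lemma 5 gives the claim for any $c\le1/(180b)$.

(b) Take $\kappa=\lfloor\sqrt{\Lambda-1}/2\rfloor$ and $\delta=1/\kappa$, so that $m+1\le\Lambda$. Let $p^*$ be the polynomial of the optimal gain. At the optimum, (23) reads $f=\mathcal D(V^*)|p^*|^2$.

Suppose that $\|V(t)-V^*\|\le1/(2\Lambda)$. The first term of (20) and the Cauchy–Schwarz inequality give, on the circle,

$$|p_t-p^*|^2\le m\|\Theta(t)-\Theta^*\|^2\le\frac1{2\mathcal D(V^*)}\le\frac{|p^*|^2}4.$$

Hence $\chi(t)\le9<\sqrt\kappa$, and Lemma 5 forces $t>\frac1{60}\ln^2\kappa$. ∎

Part (a) also shows that the order $1/\ln\gamma$ of the rate in (16) cannot be improved. We do not prove a matching lower bound for $\kappa$ superpolynomial in $d$, or for continuous-time policy iteration.

## VI. Conclusion

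Recomputing the SOR splitting from the preconditioned matrix keeps the freedom to choose any $\omega\in(0,2)$ and makes the dependence on the condition number logarithmic. For $\kappa$ up to a fixed power of $d$, the worst-case number of rounds needed to obtain a good preconditioner is $\Theta(\log\kappa\log d)$. The same analysis bounds the global phase of the Kleinman and Hewer iterations by $O(\log^2\Lambda)$ steps, and this order is exact for Hewer's iteration.
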